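# The sample size cost of feature splitting in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature splitting makes the Dantzig selector computable when the design matrix is too wide for one machine. We determine what it costs statistically. The $p$ columns of a Gaussian design with $n=p^{o(1)}$ rows are divided among $K$ machines, which may compute without limit and exchange $p^\alpha$ bits in any number of rounds. For every sparse signal we characterize the smallest attainable error, up to an arbitrarily small relative change in $n$, and one algorithm attains it for all signals. As a consequence, all $s$-sparse signals can be estimated at the rate of the Dantzig selector once $n/(s\log p)$ exceeds

$$
\nu^*(K,\alpha)=\frac{2}{c_K+\log_+\frac{1}{(1-\alpha)c_K}},\qquad c_K=K\log\frac{K}{K-1}.
$$

Below this threshold no algorithm improves on the zero estimator in the worst case, even without noise. For partition-insensitive algorithms, and for algorithms that stream the columns with limited memory, the threshold is $2/(1-\log(1-\alpha))$. In particular, the $2s\log p$ observations used by $\ell_1$ minimization are unconditionally necessary for such algorithms when their budget is $p^{o(1)}$.

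## 1 Introduction

Many regression problems have far more features than observations, and only a few of the features matter. The standard model is

$$
y=X\beta^*+\sigma\epsilon,\qquad \beta^*\in\Theta=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le s,\ \|\beta\|_2\le1\}. \tag{1}
$$

Throughout, $X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$ and $\epsilon\in\mathbb R^n$ have independent standard normal entries. The Dantzig selector (DS) of Candès and Tao (2007) solves

$$
\min_\beta\ \|\beta\|_1\quad\text{s.t.}\quad\|X^\top(X\beta-y)/n\|_\infty\le\lambda .
$$

For suitable $\lambda$, its squared error is $O(\sigma^2s\log p/n)$ once $n$ is a large enough multiple of $s\log p$. Without noise it reduces to basis pursuit, for which any multiple greater than $2$ suffices (Chandrasekaran et al., 2012).

Exhaustive search needs far fewer observations when $\sigma$ is small. For a unit vector with equal nonzero coefficients, its threshold is $2s\log(p/s)/\log(1+\sigma^{-2})$ (Reeves et al., 2019). The gap between these sample sizes is usually attributed to running time. The evidence comes from the geometry of the loss (Gamarnik and Zadik, 2022) and from low-degree polynomials (Bandeira et al., 2022).

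In ultra-high dimension, storage is also a constraint. Wen et al. (2024) therefore distribute the features over $K$ machines and compute the DS by a parallel ADMM. Wu et al. (2025) give a parallel proximal point algorithm with many fewer iteration variables. They show that it is *partition-insensitive*: its output does not depend on how the features are divided.

Their work raises two questions. How many observations does any feature splitting method need, if it cannot afford to move the data? Does partition insensitivity have a price? This paper answers both.

1. **The optimal error for each signal.** We identify a combinatorial obstruction, called a trap. No algorithm can estimate the coefficients in a trap, and one explicit algorithm loses no more than the energy of the largest trap (Theorem 1).

2. **The exact threshold.** The worst-case sample size is $\nu^*(K,\alpha)\,s\log p$ (Theorem 2). For fixed $K$, the communication needed is discontinuous in the sample size. With two machines it jumps from $p^{o(1)}$ to more than $p^{0.278}$ bits as $n$ falls below $s\log_2p$.

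3. **The price of partition insensitivity.** Partition-insensitive algorithms and column-streaming algorithms both have threshold $\nu^*(\infty,\alpha)$ (Theorem 3). As $\alpha\to0$ this tends to $2$, the constant of the noiseless DS. Two machines that exploit their partition need only the constant $1/\log2\approx1.44$.

Section 2 defines the model of computation and reviews earlier work. Section 3 presents the algorithm and the theorems. Section 4 concludes, and the proofs are in the Appendix.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\log_+x=\max\{\log x,0\}$. The support of $\beta^*$ is $S$. For $A\subset[p]$, $\hat\beta(A)\in\mathbb R^p$ is the least squares fit supported on $A$, and $r(A)=y-X\hat\beta(A)$ is its residual. TV denotes total variation distance. "With high probability" means with probability tending to one.

## 2 Review of Related Algorithms and Lower Bounds

### 2.1 Feature splitting algorithms

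Partition $[p]$ into blocks $P_1,\dots,P_K$ whose sizes differ by at most one. Machine $k$ knows $X_{P_k}$, the response $y$, and a shared random seed that is independent of the data.

The machines post bits on a common board. Who posts next, and when the exchange ends, is determined by $y$, the seed and the board. Each bit is an arbitrary measurable function of the board and of what its sender knows. At the end, machine $k$ outputs the block $\hat\beta_{P_k}$, again as an arbitrary such function. The algorithm *uses $B$ bits* if at most $B$ bits are ever posted. We restrict neither local computation nor the number of rounds.

The algorithm of Wu et al. (2025) fits this model. Its only operations across blocks are products of $X^\top X$ with the primal vector $\beta$ and the dual vector $u$. These require only the sums $\sum_kX_{P_k}\beta_{P_k}$ and $\sum_kX_{P_k}u_{P_k}$, so one iteration costs $O(Kn)$ numbers. Other feature splitting methods include the decorrelation method of Wang et al. (2016), whose guarantee assumes $n\gtrsim s^2\log p$, and the screen-and-clean method of Yang et al. (2016).

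### 2.2 Lower bounds

Chen et al. (2017) bound the number of rounds needed for convex optimization with split features. They assume that the iterates lie in prescribed linear spans, and their instances are worst-case quadratics. Assadi et al. (2019) prove communication bounds for worst-case linear programs.

The statistical lower bounds of Steinhardt and Duchi (2015) and Braverman et al. (2016) for sparse regression concern data split by *samples*. Dudeja and Hsu (2024) and Garg et al. (2026) use communication to obtain memory–sample trade-offs for other planted problems. We know of no earlier sharp sample size threshold for split features.

Our converse uses two known ideas. One is the product structure of transcript probabilities, as in the cut-and-paste arguments of Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016). The other is truncation of information densities (Han and Verdú, 1993; Scarlett and Cevher, 2017). Our algorithm combines iterated correlation screening (Fan and Lv, 2008) with a criterion of extended BIC type (Chen and Chen, 2008).

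## 3 Optimal Algorithms under Feature Splitting

We let $p\to\infty$ with $\alpha\in(0,1)$ fixed, and assume

$$
s\to\infty,\qquad \frac{n}{s\log p}\to\nu\in(0,\infty),\qquad n=p^{o(1)},\qquad K=p^{o(1)},\qquad e^{-n}\le\sigma\le1. \tag{2}
$$

The lower limit on $\sigma$ serves only to make finite precision sufficient. All our lower bounds also hold for $0\le\sigma<e^{-n}$. We put

$$
N=\frac{n}{2\log p}.
$$

### 3.1 Traps

**Definition.** Let $D$ and $H$ be disjoint subsets of the support of $\beta$. Put $H_k=H\cap P_k$ and $V=\sigma^2+\|\beta_{D\cup H}\|_2^2$. The pair $(D,H)$ is a *trap at level* $t>0$ if

$$
\beta_j^2\le(1-\alpha)V/t\qquad\text{for all }j\in H, \tag{T1}
$$

$$
\|\beta_I\|_2^2\le(1-e^{-|I|/t})\,V\qquad\text{for all }k\text{ and all }I\subset D\cup H_k. \tag{T2}
$$

Let $\mathcal E(\beta,t)$ be the largest value of $\|\beta_{D\cup H}\|_2^2$ over traps at level $t$.

The empty pair is always a trap, and $\mathcal E$ is nonincreasing in $t$. A *rearrangement* of $\beta$ permutes its coordinates within each block. This leaves $\mathcal E$ unchanged.

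To interpret the definition, take $t=N$ and suppose that all coefficients outside $D\cup H$ are known. Condition (T1) says that the columns in $H$ are too weak to be among the $p^\alpha$ columns most correlated with the residual. The columns in $D$ may be posted, but only within a long list of false candidates. Condition (T2) says that no machine can pick out true columns, even by searching that list jointly with its own block.

### 3.2 A parallel algorithm and its optimality

Fix $\gamma\in(0,1)$ small enough that $\alpha'=1-(1+\gamma)(1-\alpha)$ is positive. Note that $\alpha'<\alpha$. Define

$$
F(A)=\frac n2\log\|r(A)\|_2^2+(1+\gamma)|A|\log p .
$$

In the algorithm, $U$ is the set of columns posted so far. Ties are broken by a fixed order on subsets. Appendix A.3 explains how columns are posted with finitely many bits.

> **Algorithm 1** Parallel screening and search
>
> **Input:** $X,y,s,\alpha,\gamma$. Set $U=A=\emptyset$.
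>
> **repeat**
> 1. Each machine posts its columns $j\notin U$ that satisfy $(X_j^\top r(A))^2\ge2(1-\alpha')\|r(A)\|_2^2\log p$.
> 2. In parallel, machine $k$ minimizes $F$ over subsets of $U\cup P_k$ of size at most $s$. It posts the new columns in its minimizer.
> 3. Let $A^+$ minimize $F$ over subsets of $U$ of size at most $s$. If $F(A^+)>F(A)-1$, stop. Otherwise set $A\leftarrow A^+$.
>
> **return** $\hat\beta(A)$.

The algorithm needs neither $\sigma$ nor the sizes of the coefficients. The next theorem shows that knowing them would not help. Its proof is in Appendix A.

**Theorem 1.** *Assume (2).*

1. *(Converse). Fix $\gamma>0$. For every $\beta\in\Theta$ and every algorithm that uses $p^\alpha$ bits, there is a rearrangement $\beta^*$ of $\beta$ for which, with high probability,*
$$
\|\hat\beta-\beta^*\|_2^2\ge(1-o(1))\,\mathcal E\big(\beta^*,(1+\gamma)N\big).
$$

2. *(Achievability). Algorithm 1 can be implemented with $p^\alpha$ bits so that, for every $\beta^*\in\Theta$, with high probability,*
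$$
\|\hat\beta-\beta^*\|_2^2\le(1+o(1))\,\mathcal E\big(\beta^*,(1+\gamma)^{-3}N\big)+o(\sigma^2).
$$

**Remark 1.** Take $K=1$ and a unit vector with $s$ equal coefficients. A trap with $q\ge1$ elements requires $N\log(1+q/(s\sigma^2))\le q$. By concavity this implies $N\log(1+\sigma^{-2})\le s$, and then $(S,\emptyset)$ is a trap. So $\mathcal E(\beta,N)$ drops from $1$ to $0$ at $n=2s\log p/\log(1+\sigma^{-2})$. This agrees with the centralized threshold of Reeves et al. (2019).

### 3.3 The sample size threshold

For $K\ge2$, let $c_K=K\log\frac K{K-1}\in(1,2\log2]$, and let $c_\infty=1$. Put

$$
h_*=\min\{1,(1-\alpha)c_K\},\qquad \Psi=c_K+\log\frac1{h_*},\qquad \nu^*(K,\alpha)=\frac2\Psi. \tag{3}
$$

**Theorem 2** (Sharp threshold). *Assume (2). Let $K\ge2$ be fixed, or let $K\to\infty$ and read $\nu^*(\infty,\alpha)$ below.*

1. *If $\nu<\nu^*(K,\alpha)$, then for every algorithm that uses $p^\alpha$ bits there is a unit vector $\beta^*\in\Theta$ such that $\|\hat\beta-\beta^*\|_2^2\ge1-o(1)$ with high probability.*

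2. *If $\nu>\nu^*(K,\alpha)$ and $\gamma$ is small enough, there is a constant $C$ such that, for every $\beta^*\in\Theta$, Algorithm 1 satisfies $\|\hat\beta-\beta^*\|_2^2\le C\sigma^2s\log p/n$ with high probability. The constant does not depend on $\sigma$.*

The proof is in Appendix B. Table 1 evaluates the formula.

**Table 1.** The threshold $\nu^*(K,\alpha)$.

| | $\alpha\to0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=3/4$ |
|---|---|---|---|---|
| $K=2$ | 1.443 | 1.443 | 1.141 | 0.818 |
| $K=3$ | 1.644 | 1.529 | 1.167 | 0.831 |
| $K=\infty$ | 2 | 1.553 | 1.181 | 0.838 |

**Remark 2.** The centralized threshold in Remark 1 is $o(s\log p)$ when $\sigma\to0$, whereas $\nu^*$ does not depend on $\sigma$. Splitting the features between just two machines therefore raises the required sample size by an unbounded factor, even with unlimited computation.

**Remark 3.** Let $\sigma\to0$, and let $\alpha^*(\nu)$ be the infimum of the exponents $\alpha$ that allow consistent estimation over $\Theta$. Inverting (3) gives

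$$
\alpha^*(\nu)=\begin{cases}0,&\nu>2/c_K,\\[2pt] 1-c_K^{-1}\exp(c_K-2/\nu),&\nu<2/c_K.\end{cases}
$$

For finite $K$ this function jumps by $1-1/c_K$. Raising the budget from $p^{o(1)}$ to $p^{1-1/c_K}$ bits does not lower the threshold.

### 3.4 Partition-insensitive and streaming versions

Following Wu et al. (2025), call a method *partition-insensitive* if it has an implementation for every fixed $K$ and every balanced partition, all giving the same output on the same data and seed. Its budget is $p^\alpha$ if each implementation uses $p^\alpha$ bits for large $p$.

A *column-streaming* algorithm has free access to $y$ and a random seed. It reads $X_1,\dots,X_p$ in several passes and keeps a bounded number of bits between consecutive columns. Its output is a function of the final memory, $y$ and the seed. Its budget is the number of passes times the number of bits of memory. Its running time is unrestricted.

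**Theorem 3.** *For partition-insensitive methods with budget $p^\alpha$, and for column-streaming algorithms with budget $p^\alpha$, both parts of Theorem 2 hold with the threshold*

$$
\nu^*(\infty,\alpha)=\frac{2}{1-\log(1-\alpha)}.
$$

*In both classes it is attained by Algorithm 1 with Step 2 omitted.*

The proof is in Appendix B.3.

**Remark 4.** Let $\alpha\to0$. For $\nu<2$, no method in either class with budget $p^{o(1)}$ can estimate all sparse signals, even when $\sigma=0$. For $\nu>2$, the noiseless DS recovers each of them with high probability. So no such method improves on the sample size of the DS. At small budgets, partition insensitivity costs exactly the factor $c_K$, or about 39% more observations on two machines.

## 4 Conclusion and further research

We have determined the optimal error of feature splitting for each sparse signal, and the resulting trade-off between observations, machines and communication. Limited communication alone forces $\Theta(s\log p)$ observations. With many machines or small memory, it forces the constant $2$ of $\ell_1$ minimization.

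Three questions remain open. First, our converse loses powers of $s$, so it is sharp only for $s=p^{o(1)}$. Second, we have treated only independent Gaussian features. Third, Algorithm 1 uses exhaustive search, and the evidence cited in Section 1 suggests that its gains below $2s\log p$ may be unattainable in polynomial time.

## Appendix A Proof of Theorem 1

### A.1 Preliminaries

The first lemma says that a short message cannot reveal a planted item whose likelihood ratio is moderate.

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_m)$ have independent entries with law $\mu$. Let $x$ have density $L$ with respect to $\mu$, and let $\omega$ be uniform on $[m]$, with $Z,x,\omega$ independent. Form $Z'$ from $Z$ by replacing $Z_\omega$ with $x$. If the function $M$ takes at most $2^B$ values, then for every $\Lambda>0$,*

$$
\mathrm{TV}\big((M(Z'),x,\omega),\,(M(Z),x,\omega)\big)\le\mathbb P(L(x)>\Lambda)+\sqrt{2B\Lambda/m}.
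$$

*Proof.* Let $\phi$ be a test function with values in $[0,1]$. Put $\psi_{v,i}(z)=\phi(v,z,i)L(z)\mathbf 1\{L(z)\le\Lambda\}$. Given $\omega=i$, the vector $Z'$ has density $L(z_i)$ with respect to $\mu^{\otimes m}$. Hence

$$
\mathbb E\phi(M(Z'),x,\omega)\ge\mathbb E\,\frac1m\sum_i\psi_{M(Z),i}(Z_i).
$$

By independence,

$$
\mathbb E\phi(M(Z),x,\omega)\le\mathbb P(L(x)>\Lambda)+\mathbb E\,\frac1m\sum_i\int\psi_{M(Z),i}\,d\mu .
$$

It therefore suffices to bound $\mathbb E\max_vY_v$, where $Y_v=m^{-1}\sum_i\big(\int\psi_{v,i}\,d\mu-\psi_{v,i}(Z_i)\big)$.

We have $\psi_{v,i}\ge0$ and $\int\psi_{v,i}^2\,d\mu\le\Lambda$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb Ee^{tY_v}\le e^{t^2\Lambda/(2m)}$ for $t>0$. Thus $\mathbb E\max_vY_v\le B/t+t\Lambda/(2m)$. Optimizing over $t$ completes the proof. ∎

**Lemma 2.** *Let $y=\sqrt\rho\,x+\sqrt{1-\rho}\,z$, where $x,z$ are independent $\mathcal N(0,I_n)$ vectors and $0\le\rho<1$. Let $\ell=f(y\mid x)/f(y)$ be the ratio of the conditional to the marginal density, and let $\mathcal I=\frac n2\log\frac1{1-\rho}$. Then $\mathbb E\ell^\theta\le e^{(\theta+\theta^2)\mathcal I}$ for $\theta\in[0,1]$.*

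*Proof.* We have $\log\ell=\mathcal I+\frac12\sum_i(y_i+z_i)(y_i-z_i)$. The two factors in each term are independent centered normal variables, and the product of their variances is $4\rho$. Therefore $\mathbb E\ell^\theta=e^{\theta\mathcal I}(1-\theta^2\rho)^{-n/2}$. Finally, $1-\theta^2\rho\ge(1-\rho)^{\theta^2}$ by Bernoulli's inequality. ∎

### A.2 Proof of the converse

Since $\mathcal E$ is nonincreasing in the level, we may assume $\gamma\le1$. Let $(D,H)$ be a trap for $\beta$ at level $(1+\gamma)N$ that attains $\mathcal E$. We may assume that $J=D\cup H$ is nonempty.

#### A.2.1 A random rearrangement

Put $m=\lfloor p/(Ks)\rfloor=p^{1-o(1)}$. To each $j\in J$ assign a group of $m$ positions in the block containing $j$, with the groups disjoint. Place the coefficient $\beta_j$ at a uniformly random position $\omega_j$ of its group, independently over $j$. Let $G_j$ be the $n\times m$ matrix of the group, and let $x_j$ be its column at $\omega_j$.

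Place the other nonzero coefficients at fixed positions of their own blocks, outside the groups. Include all columns outside the groups in the shared seed, which can only help the algorithm. Subtract their contribution from $y$ and divide by $\sqrt V$. The response becomes

$$
y=V^{-1/2}\Big(\sum_{j\in J}\beta_jx_j+\sigma\epsilon\Big)\sim\mathcal N(0,I_n).
$$

For $I\subset J$, write

$$
\rho_I=\|\beta_I\|_2^2/V,\qquad \mathcal I(I)=\frac n2\log\frac1{1-\rho_I}.
$$

When $\rho_I<1$, write also $\ell_I=f(y\mid x_I)/f(y)$.

Let $\xi$ consist of $y$, the seed and all pairs $(x_j,\omega_j)$. For $W\subset J$, define a law $\mathbb P_W$ as follows. Draw $\xi$ as above, and fill every $G_j$ with fresh Gaussian columns. Then, for $j\in W$ only, replace column $\omega_j$ of $G_j$ by $x_j$. The true law is $\mathbb P_J$, and the algorithm can be run under every $\mathbb P_W$.

#### A.2.2 Removing one planted column

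**Proposition 1.** *Fix $a,\tau\in(0,1)$. Let $j\in W\subset J$, and suppose that*

$$
\mathcal I(I)\le(1-\tau)(|I|-a)\log p\qquad\text{whenever }j\in I\subset W. \tag{4}
$$

*Let $M$ be a function of $y$, the seed and the matrices $G_i$. Suppose that it takes at most $2^{2p^a}$ values for each value of $y$ and the seed. Then, for large $p$, the laws of $(M,\xi)$ under $\mathbb P_W$ and $\mathbb P_{W\setminus\{j\}}$ are within total variation $p^{-c}$, where $c=c(a,\tau)>0$.*

*Proof.* Let $\mathcal S$ consist of $y$, the seed and $(G_i)_{i\ne j}$. The pair $(\mathcal S,\xi)$ has the same distribution under both laws. Put $W'=W\setminus\{j\}$. Since $x_j$ is independent of $G_{W'}$, its conditional density given $\mathcal S$, relative to $\mathcal N(0,I_n)$, is

$$
L(x_j)=\frac{Q_1}{Q_0},\qquad Q_1=\frac{f(y\mid x_j,G_{W'})}{f(y)},\qquad Q_0=\frac{f(y\mid G_{W'})}{f(y)}.
$$

*The denominator.* As $Q_0$ is a likelihood ratio evaluated under its numerator, $\mathbb P(Q_0<\delta)\le\delta$ for every $\delta>0$.

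*The numerator.* $Q_1$ is the average of $\ell_W$ over the $m^{|W'|}$ ways of choosing one column from each $G_i$, $i\in W'$, to play the role of $x_i$. Given $\xi$, the incorrectly chosen columns are independent Gaussian vectors. Integrating them out turns $\ell_W$ into $\ell_I$, where $I$ consists of $j$ and the indices chosen correctly. At most $m^{|W|-|I|}$ choices give a particular $I$. Hence

$$
\mathbb E[Q_1\mid\xi]\le\sum_{I:\ j\in I\subset W}m^{1-|I|}\,\ell_I. \tag{5}
$$

Apply Lemma 2 with $\theta=\tau/4$, together with (4) and Markov's inequality. For $|I|=i$ this gives

$$
\mathbb P\big(\ell_I>p^{(1-\tau/2)(i-a)}\big)\le p^{-\tau^2(i-a)/16}\le p^{-\tau^2(1-a)i/16}.
$$

There are at most $s^i$ sets of size $i$, and $sp/m=p^{o(1)}$. So there is $c_1=c_1(a,\tau)>0$ such that, outside an event of probability $p^{-c_1}$, the right side of (5) is at most

$$
mp^{-a}\sum_{i\ge1}(sp/m)^i\,p^{-\tau(1-a)i/2}\le mp^{-a-c_1}.
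$$

Take $\delta=p^{-c_1/4}$ and apply Markov's inequality to $Q_1$ given $\xi$. We obtain

$$
\mathbb P(L(x_j)>\Lambda)\le p^{-c_1}+2\delta,\qquad \Lambda=mp^{-a-c_1/2}.
$$

*Conclusion.* Apply Lemma 1 to $G_j$, conditionally on $\mathcal S$, and average over $\mathcal S$. The two laws of $(M,\mathcal S,x_j,\omega_j)$ are within total variation $p^{-c_1}+4\delta$. Under both laws, the rest of $\xi$ is drawn from the same conditional distribution given $(\mathcal S,x_j)$, independently of $(G_j,\omega_j)$. Appending it does not increase the distance. ∎

#### A.2.3 Combining the machines

**Proposition 2.** *Let $\Pi$ be the final content of the board. For the laws of $(\Pi,\xi)$,*

$$
\mathrm{TV}(\mathbb P_J,\mathbb P_D)\le\sum_{k=1}^K\mathrm{TV}(\mathbb P_{D\cup H_k},\mathbb P_D).
$$

*Proof.* Condition on $\xi$. Under each $\mathbb P_W$, the matrices $G_j$ are then independent. The event $\Pi=\pi$ is an intersection of $K$ events. The $k$th says that machine $k$ posts its bits of $\pi$ when shown the earlier bits of $\pi$, so it depends only on the groups of machine $k$.

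Let $u_k$ and $v_k$ be the conditional probabilities of the $k$th event under $\mathbb P_J$ and $\mathbb P_D$. Then

$$
\mathbb P_J(\pi\mid\xi)=\prod_ku_k,\qquad \mathbb P_D(\pi\mid\xi)=\prod_kv_k,\qquad \mathbb P_{D\cup H_k}(\pi\mid\xi)=u_k\prod_{l\ne k}v_l .
$$

For nonnegative $z_k$ we have $(1-\prod_kz_k)_+\le\sum_k(1-z_k)_+$. When $\prod_kv_k>0$, apply this with $z_k=u_k/v_k$ and multiply by $\prod_kv_k$. Summing over such $\pi$ and averaging over $\xi$ gives the claim. ∎

#### A.2.4 Completion of the proof

We first verify (4) with $\tau=\gamma/4$. By (T2), every $I\subset D\cup H_k$ satisfies

$$
\mathcal I(I)\le\frac{|I|\log p}{1+\gamma}\le(1-\tau)^2|I|\log p. \tag{6}
$$

For nonempty $I\subset D$, this gives (4) with $a=\tau$, because $|I|-\tau\ge(1-\tau)|I|$.

For sets $I\subset D\cup H_k$ that meet $H_k$, we claim (4) with $a=\alpha$. If $|I|\ge1/\tau$, it follows from (6). Suppose $|I|<1/\tau$. Apply (T1) to one element of $I\cap H_k$, and (T2) to each other element as a singleton. This gives $\rho_I\le(|I|-\alpha)/((1+\gamma)N)$, which tends to zero. Hence

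$$
\mathcal I(I)\le(1+o(1))\frac{(|I|-\alpha)\log p}{1+\gamma},
$$

and the claim follows for large $p$.

Now extend the algorithm by one step. For each $j\in J$, the owner of group $j$ posts the list $\mathcal L_j$ of the $b=\lceil\log p\rceil$ positions in that group where $|\hat\beta|$ is largest. This takes $p^{o(1)}$ bits, so the total is at most $2p^\alpha$. Let $E$ be the event that $\omega_j\in\mathcal L_j$ for some $j\in J$.

Remove the elements of $H_k$ from $D\cup H_k$ one at a time, using Proposition 1 with $M=\Pi$ and $a=\alpha$. Proposition 2 then gives

$$
\mathbb P_J(E)\le\mathbb P_D(E)+sp^{-c}.
$$

Next remove the elements of $D$ one at a time, using Proposition 1 with $M=(\mathcal L_j)_{j\in J}$ and $a=\tau$. After decreasing $c$ if necessary, this gives

$$
\mathbb P_D(E)\le\mathbb P_\emptyset(E)+sp^{-c}.
$$

Under $\mathbb P_\emptyset$ the positions $\omega_j$ are independent of the lists, so $\mathbb P_\emptyset(E)\le sb/m$. Therefore $\mathbb P_J(E)\to0$.

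Outside $E$, group $j$ contains $b$ null positions at which $|\hat\beta|$ is at least $|\hat\beta_{\omega_j}|$. The squared error on that group is thus at least

$$
\min_z\{(\beta_j-z)^2+bz^2\}=\frac{b}{b+1}\beta_j^2 .
$$

Summing over $j\in J$ proves the bound for the random rearrangement. Some fixed rearrangement has a probability of $E$ no larger than the average. ∎

### A.3 Proof of achievability

#### A.3.1 Finite precision

Divide the real line into cells of length $\Delta=e^{-3n}$. Let the seed contain independent uniform variables $\zeta_{ij}$. Define $X'_{ij}$ as the $\zeta_{ij}$-quantile of the standard normal law conditioned on the cell of $X_{ij}$.

The matrix $X'$ is again standard Gaussian. Given the seed, a column of $X'$ is determined exactly by its index and cell labels. These take $O(n^2)$ bits when all entries are at most $p$ in absolute value.

Run the algorithm on $(X',y)$. Given $X$ and $X'$, the laws $\mathcal N(X\beta^*,\sigma^2I_n)$ and $\mathcal N(X'\beta^*,\sigma^2I_n)$ are within total variation $\sqrt{ns}\,\Delta/\sigma=o(1)$. We may therefore analyze the algorithm under model (1), with columns posted exactly.

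The algorithm aborts and returns zero if some entry exceeds $p$ in absolute value, if it would post more than $p^{(\alpha+\alpha')/2}$ columns, or if it exceeds $n^3$ iterations. It then uses at most $p^\alpha$ bits for large $p$.

#### A.3.2 Uniform estimates

Write $V(A)=\sigma^2+\|\beta^*_{A^c}\|_2^2$.

**Lemma 3.** *Let $i_p=o(s)$. With high probability, the following hold uniformly over all $A$ with $|A|\le s$.*

*(a) If $|A\setminus S|\le i_p$, then*

$$
\|r(A)\|_2^2=(1+o(1))\,nV(A),\qquad \big\|X_{S\setminus A}^\top r(A)/n-\beta^*_{S\setminus A}\big\|_2^2=o(V(A)),
$$

$$
\|\hat\beta(A)-\beta^*\|_2^2=\|\beta^*_{A^c}\|_2^2+o(V(A)).
$$

*(b) $F(A)\ge F(A\cap S)+\gamma|A\setminus S|\log p-o(n)$, with a deterministic remainder that does not depend on $i_p$.*

*(c) At most $2p^{\alpha'}+s$ columns satisfy the inequality in Step 1.*

*Proof.* (a) Treat $\epsilon$ as an additional column with index $0$ and coefficient $\sigma$, and put $S_0=S\cup\{0\}$. For $q\le n$, the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

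Since $s+i_p\log p=o(n)$, a union bound applies to all the sets $A\cup S_0$ in question. Their Gram matrices $\Gamma$, divided by $n$, are within some $\delta=o(1)$ of the identity in operator norm. The same then holds for the Schur complement $\Gamma'$ of $\Gamma_{AA}$ in $\Gamma$.

Let $v$ be the coefficient vector on $S_0\setminus A$, so that $\|v\|_2^2=V(A)$. The three claims follow from

$$
\frac{\|r(A)\|_2^2}{n}=v^\top\Gamma'v,\qquad \frac{X_{S_0\setminus A}^\top r(A)}{n}=\Gamma'v,\qquad \hat\beta(A)_A-\beta^*_A=\Gamma_{AA}^{-1}\Gamma_{A,S_0\setminus A}\,v .
$$

(b) Let $i=|A\setminus S|\ge1$. Given $X_S$ and $\epsilon$, rotation invariance shows that $Z=\|r(A)\|_2^2/\|r(A\cap S)\|_2^2$ has the Beta$(a,i/2)$ law, where $a=(n-|A|)/2$. With $\mathrm B$ the beta function,

$$
\mathbb EZ^{-(a-1)}=\frac{\mathrm B(1,i/2)}{\mathrm B(a,i/2)}\le2n^s .
$$

There are at most $2^sp^i$ such sets $A$. Markov's inequality and a union bound give $(a-1)\log(1/Z)\le i\log p+3s\log n$ for all of them and all $i\le s$, with high probability. By (2), $s\log n=o(n)$, $i\log p=O(n)$ and $a-1=(1-o(1))n/2$. Thus $\frac n2\log(1/Z)\le i\log p+o(n)$, which is (b).

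(c) Columns in $A$ are orthogonal to $r(A)$. Columns outside $A\cup S$ are independent of $r(A)$, and given $r(A)$ they pass the test independently with probability at most $p^{\alpha'-1}$. By the Chernoff bound, more than $2p^{\alpha'}$ of them pass with probability at most $\exp(-p^{\alpha'}/3)$. There are only $\exp(p^{o(1)})$ sets $A$. ∎

#### A.3.3 The algorithm stops only near a trap

Every set $A$ held by the algorithm satisfies $F(A)\le F(A\cap S)$. By Lemma 3(b), $|A\setminus S|\le i_p$ for a deterministic $i_p=o(s)$, so part (a) applies to $A$.

Parts (a) and (b) show that $F$ can decrease by at most $\frac n2\log(2/\sigma^2)+o(n)=O(n^2)$ in total. There are thus $O(n^2)$ iterations. By (c), they post $p^{\alpha'+o(1)}$ columns. So with high probability the algorithm does not abort.

Let $A$ be the final set, and let $U$ be the set of posted columns after the final Step 1. Put

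$$
D=(S\cap U)\setminus A,\qquad H=S\setminus U,\qquad \rho_I=\|\beta^*_I\|_2^2/V(A),\qquad N_i=(1+\gamma)^{-i}N .
$$

For $I\subset D\cup H_k$, the set $(A\cap S)\cup I$ was available to machine $k$ in Step 2. The stopping rule and Lemma 3(b) give

$$
F((A\cap S)\cup I)\ge F(A^+)>F(A)-1\ge F(A\cap S)-o(n).
$$

By Lemma 3(a), this means that

$$
N_1\log\frac1{1-\rho_I}\le|I|+o(N)\qquad\text{for all }k\text{ and }I\subset D\cup H_k. \tag{7}
$$

No column of $H$ passed Step 1. For $I\subset H$, Lemma 3(a) therefore gives $\sqrt{\rho_I}\le\sqrt{(1-\alpha')|I|/N}+o(1)$. Here we used $|I|=O(N)$, which also allows us to square:

$$
N_1\rho_I\le(1-\alpha)|I|+o(N)\qquad\text{for all }I\subset H. \tag{8}
$$

It remains to remove the error terms. Define

$$
R_D=\{j\in D:N_2\rho_{\{j\}}>1\},\qquad R_H=\{j\in H:N_2\rho_{\{j\}}>1-\alpha\}.
$$

For $R=R_D$ use (7), and for $R=R_H$ use (8). In both cases $N_1\rho_R\le N_2\rho_R+o(N)$, so $\rho_R=o(1)$. Put $D'=D\setminus R_D$ and $H'=H\setminus R_H$. Then

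$$
V'=\sigma^2+\|\beta^*_{D'\cup H'}\|_2^2=(1-o(1))V(A).
$$

We claim that $(D',H')$ is a trap at level $N_3$. Condition (T1) holds for large $p$ by the definition of $R_H$.

For (T2), let $I\subset D'\cup H'_k$ and $\rho'_I=\|\beta_I^*\|_2^2/V'$. By (7), $1-\rho_I$ is bounded away from zero. Hence, uniformly in $I$,

$$
\log\frac1{1-\rho'_I}=(1+o(1))\log\frac1{1-\rho_I}.
$$

If $\rho_I\le\gamma/2$, then $\log\frac1{1-\rho_I}\le(1+\gamma/2)\rho_I\le(1+\gamma/2)|I|/N_2$. If $\rho_I>\gamma/2$, then (7) gives $\log\frac1{1-\rho_I}\le(1+o(1))|I|/N_1$. In either case $N_3\log\frac1{1-\rho'_I}\le|I|$ for large $p$, which is (T2).

Consequently $\|\beta^*_{A^c}\|_2^2\le\mathcal E(\beta^*,N_3)+o(V(A))$. Since $V(A)=\sigma^2+\|\beta^*_{A^c}\|_2^2$, the last claim of Lemma 3(a) completes the proof. ∎

## Appendix B Proofs of Theorems 2 and 3

### B.1 The smallest traps

In this subsection $K\ge2$ is finite, and $\kappa=c_K/K=\log\frac K{K-1}$.

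**Proposition 3.** *Let $t=O(s)$. For large $p$, some unit vector with at most $t\Psi+K+1$ nonzero entries has $\mathcal E(\beta,t)=1$, for every $\sigma\ge0$.*

*Proof.* Let $D$ consist of $\lceil t\log(1/h_*)\rceil$ equal coefficients with total energy $1-h_*$, placed anywhere. Let $H_k\subset P_k$ consist of $\lceil t\kappa\rceil$ further equal coefficients with total energy $h_*/K$. Noise only increases $V$, so it suffices to check the conditions with $V=1$.

For $j\in H$ we have $t\beta_j^2\le h_*/c_K\le1-\alpha$, which is (T1).

Let $I$ contain a fraction $u$ of $D$ and a fraction $v$ of $H_k$. Condition (T2) follows from

$$
-\log\big(1-u(1-h_*)-vh_*/K\big)\le u\log(1/h_*)+v\kappa .
$$

This inequality holds at the four corners of $[0,1]^2$. Its left side is convex, so it holds on the whole square. ∎

**Proposition 4.** *If $\|\beta\|_0\le s$, $\sigma>0$ and $s/t<\Psi$, then*

$$
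\mathcal E(\beta,t)\le\frac{6\sigma^2}{(1-\alpha)(\Psi-s/t)}.
$$

*Proof.* For a trap at level $t$, put

$$
d=\frac{|D|}t,\qquad q_k=\frac{|H_k|}t,\qquad h_k=\frac{\|\beta_{H_k}\|_2^2}V,\qquad \eta=\frac{\sigma^2}V,\qquad h=\eta+\sum_kh_k\le1 .
$$

Let $g(x)=\max\{x/(1-\alpha),-\log(1-x)\}$, which is convex. Use (T1), and (T2) for the sets $D$, $H_k$ and $D\cup H_k$. This gives

$$
d\ge-\log h,\qquad q_k\ge g(h_k),\qquad d+q_k\ge-\log(h-h_k). \tag{9}
$$

By Jensen's inequality, (9) remains true when $q_k$ and $h_k$ are replaced by their averages $q$ and $w$. Since $s/t\ge d+Kq$,

$$
s/t\ge\max\{-\log h+Kg(w),\ -\log(h-w)+(K-1)g(w)\}.
$$

Put $x=h/K=w+\eta/K$, so that $x\le1/K$. The function $g$ is $2/(1-\alpha)$-Lipschitz on $[0,1/2]$. Also $h-w=(K-1)x+\eta/K\le(K-1)x(1+\eta/h)$. Therefore

$$
s/t\ge\max\{\varphi_K(x),\varphi_{K-1}(x)\}-\eta\Big(\frac2{1-\alpha}+\frac1h\Big),\qquad \varphi_i(x)=-\log(ix)+i\,g(x). \tag{10}
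$$

We show that this maximum is at least $\Psi$. Let $x_*=h_*/K$. Then $g(x_*)=\kappa$, and so $\varphi_K(x_*)=\varphi_{K-1}(x_*)=\Psi$. There are three cases.

- Suppose $x=zx_*$ with $z\ge1$. Convexity and $g(0)=0$ give $g(x)\ge z\kappa$. Thus $\varphi_K(x)\ge\Psi+c_K(z-1)-\log z\ge\Psi$.

- Suppose $x<x_*$ and $h_*<1$. Then $\varphi_{K-1}(x)\ge-\log((K-1)x)+(K-1)x/(1-\alpha)$. This lower bound equals $\Psi$ at $x_*=(1-\alpha)\kappa$. It is decreasing on $(0,x_*]$, because $\kappa\le1/(K-1)$.

- Suppose $x<x_*$ and $h_*=1$. Then $\varphi_{K-1}(x)\ge-\log((K-1)x)-(K-1)\log(1-x)$. This lower bound equals $\Psi$ at $x_*=1/K$, and it is decreasing on $(0,1/K]$.

Finally, (9) gives $1/h\le e^d\le e^\Psi\le4/(1-\alpha)$. So (10) yields $\eta\ge(1-\alpha)(\Psi-s/t)/6$. The energy of the trap is at most $V=\sigma^2/\eta$. ∎

### B.2 Proof of Theorem 2

By (2), $s/N\to2/\nu$.

Suppose that $\nu<\nu^*(K,\alpha)$ and $K$ is fixed. For small $\gamma$ and large $p$, we have $(1+\gamma)N\Psi+K+1\le s$. The vector in Proposition 3, with $t=(1+\gamma)N$, then belongs to $\Theta$. Part 1 of Theorem 1 gives the lower bound.

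If $K\to\infty$, choose a fixed $K_0$ with $\nu<\nu^*(K_0,\alpha)$. Carry out the same construction on $K_0$ of the machines, with $H_k=\emptyset$ on the others.

Now suppose that $\nu>\nu^*(K,\alpha)$, and put $t=(1+\gamma)^{-3}N$. For small $\gamma$, the quantity $\Psi-s/t$ is eventually bounded below by a positive constant. This remains true when $K\to\infty$, since $c_K\to1$. Part 2 of Theorem 1 and Proposition 4 give an error of $O(\sigma^2)$. By (2), this is $O(\sigma^2s\log p/n)$. ∎

### B.3 Proof of Theorem 3

Let $\nu<\nu^*(\infty,\alpha)$. By continuity, there are a fixed $K$ and $\alpha_1\in(\alpha,1)$ with $\nu<\nu^*(K,\alpha_1)$.

A partition-insensitive method has the same output as its implementation on $K$ machines. A streaming algorithm can be simulated by $K$ machines holding consecutive blocks, each of which posts the memory after reading its block. In both cases at most $Kp^\alpha\le p^{\alpha_1}$ bits are used. Part 1 of Theorem 2 gives the lower bound.

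For the upper bound, omit Step 2 of Algorithm 1. The sets $U$ and $A$ then do not depend on the partition. Each iteration takes one pass over the columns, so the algorithm runs in $O(n^2)$ passes with $p^{\alpha'+o(1)}$ bits of memory, with high probability. The abort rule keeps it within budget in all cases.

The proof in Appendix A.3 goes through, except that (7) is now available only for $I\subset D$, by Step 3. It bounds the error in terms of a pair $(D',H')$ that satisfies (T1) at level $t=N_3$, and satisfies (T2) for subsets of $D'$. In the notation of Proposition 4, these conditions give

$$
\frac st\ \ge\ -\log h+\frac{h-\eta}{1-\alpha}\ \ge\ 1-\log(1-\alpha)-\frac{\eta}{1-\alpha}.
$$

The second inequality comes from minimizing over $h>0$. If $\nu>\nu^*(\infty,\alpha)$ and $\gamma$ is small, then $\eta$ is bounded away from zero. Hence $V'=O(\sigma^2)$, and the error is $O(\sigma^2s\log p/n)$. ∎
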